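# A Weyl law for the memory of approximate continuous-discrete filters of elliptic diffusions on compact manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the least memory with which a continuous-discrete filter can reach a prescribed accuracy is studied. The signal is an elliptic diffusion with smooth coefficients on a closed connected manifold of dimension $d$, and $r$ continuous functions of it are observed in Gaussian noise every $\delta$ time units. For every such model, a recursive filter with at most
$$\exp\{(c_*+o(1))(\ln 1/\varepsilon)^{(2d+2)/(d+2)}\}$$
states approximates the conditional law with mean total variation error $\varepsilon$ at all times. The constant $c_*$ is explicit and depends only on $d$, on $r/\delta$ and on the volume of the manifold in the metric of the diffusion. For almost every drift, smooth observation function and noise level, in a sense based on prevalence, neither the exponent nor the constant can be improved, even by a filter that only has to deliver the innovations. As a consequence of the upper bound, the innovation contrast of $M$ observations can be reproduced up to a vanishing error, uniformly on a compact family of such models, by filters of $O((\ln M)^{(2d+2)/(d+2)})$ bits. Only the state of the filter is counted, and not the cost of its update.

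## 1 Introduction

Likelihood-based inference for a diffusion process that is observed partially, with noise and at discrete times, rests on a filter. The innovation method (Ozaki 1994), for instance, needs the conditional mean and variance of each observation given the previous ones. In practice these come from approximate filters. Jimenez (2012a, 2012b) proposed to control the resulting error by refining the time discretization between observations, which is of particular interest when the observations are far apart. However fine the discretization, those filters pass only a mean and a covariance matrix from one observation to the next. This raises the question of how much has to be passed on in order to obtain the true innovations with a given accuracy.

Exact finite-dimensional filters are known to be exceptional (Hazewinkel et al. 1983, Chaleyat-Maurel & Michel 1984; see Kang et al. 2024 for closed manifolds), but these results do not quantify the cost of an approximation. For the models considered here, two classical constructions give upper bounds. Put $\Lambda=\ln(1/\varepsilon)$. Since the filter forgets exponentially fast (Atar & Zeitouni 1997, Le Gland & Oudjane 2004), it suffices to keep a window of $O(\Lambda)$ observations, as in Kara & Yüksel (2022), which takes $O(\Lambda^2)$ bits. A spectral approximation in the spirit of Lototsky et al. (1997) keeps $O(\Lambda^{d/2})$ coefficients, which takes $O(\Lambda^{1+d/2})$ bits.

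For signals with finitely many states, the size of the set of conditional laws has been related to the cost of prediction and control by Pham et al. (2005), Hsu et al. (2007) and Marzen & Crutchfield (2017). See also Feng & Meng (2026) on the recursive memory needed for prediction, and Emerson (2026) for Hankel-type lower bounds in quantum filtering. For hidden diffusions, the true order of the memory does not seem to have been known.

In this paper, that order is determined, together with its constant, for elliptic diffusions on a closed manifold $X$. The logarithm of the number of states needed for the accuracy $\varepsilon$ is at most $(1+o(1))H(\varepsilon)$, where
$$
H(\varepsilon)=c_*\Lambda^{\frac{2d+2}{d+2}},\qquad
c_*=\frac{d+2}{2d+2}\left(\frac{(d+2)\,r}{2\pi^2d\,\delta}\right)^{\frac d{d+2}}\big(|\mathbb B^d|\operatorname{Vol}X\big)^{\frac2{d+2}},\tag{1}
$$
and $|\mathbb B^d|$ is the volume of the Euclidean unit ball. The exponent is smaller than both $2$ and $1+d/2$ in every dimension. For almost every model, in the sense of Theorem 9, the bound is attained, and it is already attained by the problem of computing the innovations. For those models the predicted mean is therefore asymptotically as expensive as the whole conditional law.

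The upper bound combines the volume contraction estimates of the theory of attractors (Temam 1997) with a quantitative Sard theorem in the manner of Yomdin (1983), which is proved here with explicit dependence on the dimensions. The lower bound is obtained by computing a Jacobian determinant at infinite observation noise and continuing it analytically to finite noise.

Section 2 fixes the model and the notion of memory. In Section 3, the filters are constructed and applied to the innovation estimator. Section 4 proves their optimality. Two auxiliary lemmas are proved in the Appendix.

## 2 Notation and preliminary

Let $X$ be a smooth compact connected manifold without boundary, of dimension $d\ge1$. Let $x$ be a diffusion on $X$ with smooth coefficients and nondegenerate diffusion matrix. The inverse of this matrix is a Riemannian metric, in terms of which the generator is $L=\frac12\Delta+b\cdot\nabla$. For the equation $dx=f(x)dt+G(x)dw$ on a torus, for example, $\operatorname{Vol}X=\int\det(GG^\intercal)^{-1/2}dx$. The law $\pi_0$ of $x(0)$ is arbitrary and known. The observations are
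$$
z_n=h(x(n\delta))+\sigma e_n,\qquad n=1,2,\dots,\tag{2}
$$
where $h=(h^1,\dots,h^r):X\to\mathbb R^r$ is continuous, $\delta,\sigma>0$, and the $e_n$ are independent standard Gaussian vectors, independent of $x$. Any positive definite noise covariance reduces to this form by a linear change of $z_n$.

The invariant law is $\mu=\phi^2\,d\mathrm{vol}$, with $\phi$ smooth and positive, and
$$
L=L_0+v\cdot\nabla,\qquad L_0=\tfrac12\Delta+\nabla\ln\phi\cdot\nabla,\qquad \operatorname{div}(\phi^2v)=0 .\tag{3}
$$
In $L^2(\mu)$, the operator $L_0$ is symmetric and $v\cdot\nabla$ is antisymmetric. The function $\phi$ is the ground state of $-\frac12\Delta+V$ with $V=\Delta\phi/(2\phi)$. Conversely, every smooth potential $V$ determines a ground state $\phi$. Hence the pairs $(V,v)$ describe all smooth drifts.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-L_0$. They are those of $-\frac12\Delta+V$ minus the lowest one. Let $\psi_0=1,\psi_1,\dots$ be corresponding real eigenfunctions, orthonormal in $L^2(\mu)$. By Weyl's law and elliptic regularity,
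$$
\lambda_l\sim2\pi^2\Big(\frac{l}{|\mathbb B^d|\operatorname{Vol}X}\Big)^{2/d},\qquad \|\psi_l\|_{C^m}\le C_m(l+1)^{C_m}.\tag{4}
$$
Unless otherwise stated, densities and norms refer to $\mu$, and $\langle u\rangle=\int u\,d\mu$. The letters $C,c$ denote positive constants that depend on the model and may change from line to line.

Put $Q=e^{\delta L}$, and let $P$ be its adjoint, which propagates densities. The kernel of $P$ lies between two positive constants $p_-$ and $p_+$. With $t=1/\sigma$, define
$$
g_a=a\cdot h-\tfrac12t^2|h|^2,\qquad \Phi_a\pi=\frac{e^{g_a}P\pi}{\langle e^{g_a}P\pi\rangle}.
$$
The conditional density of $x(n\delta)$ given $z_1,\dots,z_n$, and the predicted mean, are
$$
\pi_n=\Phi_{z_n/\sigma^2}\,\pi_{n-1},\qquad m_n=E(z_{n+1}\mid z_1,\dots,z_n)=\langle \pi_n\,Qh\rangle .
$$
The innovations are the differences $z_{n+1}-m_n$.

**Definition 1.** A *finite-state filter* consists of a finite set $\Xi$, an initial state $\xi_0$, a measurable recursion $\xi_n=T(\xi_{n-1},z_n)$ with values in $\Xi$, and an output $\widehat\pi(\xi_n)$ or $\widehat m(\xi_n)$. Its *memory* is $\ln|\Xi|$. The least memories for which
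$$
\sup_{n\ge1}E\|\widehat\pi(\xi_n)-\pi_n\|_1\le\varepsilon,\qquad\text{respectively}\qquad \sup_{n\ge1}E|\widehat m(\xi_n)-m_n|\le\varepsilon,
$$
can be achieved are denoted by $\mathcal M_{\rm law}(\varepsilon)$ and $\mathcal M_{\rm inn}(\varepsilon)$.

Clearly $\mathcal M_{\rm inn}(C\varepsilon)\le\mathcal M_{\rm law}(\varepsilon)$ for $C>\|h\|_\infty$.

The function (1) will arise from the sums
$$
S(k)=\frac\delta r\sum_{l=1}^k(k-l)\lambda_l .
$$
By (4), $S(k)$ is asymptotic to a constant times $k^{2+2/d}$. An elementary maximization gives
$$
\max_{k\ge0}\{k\Lambda-S(k)\}\sim H(\varepsilon)\qquad(\varepsilon\to0),\tag{5}
$$
the maximum being reached at some $k\asymp\Lambda^{d/(d+2)}$.

For $s\in\mathbb C$, let $P_s=\exp\{\delta(L_0-s\,v\cdot\nabla)\}$. This is an entire function of $s$, and $P_1=P$. The exterior powers of these operators on $L^2(\mu)$ satisfy
$$
\|\wedge^lP\|\le\exp\Big(-\delta\sum_{j<l}\lambda_j\Big),\qquad
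\|\wedge^lP_s\|\le\exp\Big(-\delta\sum_{j<l}\lambda_j+Cl^{1+1/d}\Big),\tag{6}
$$
uniformly for $s$ in a bounded set. Indeed, the logarithmic derivative of the volume spanned by $l$ solutions is the real part of the trace of the generator on their span (Temam 1997, Chapter V). Let $u_1,\dots,u_l$ be an orthonormal basis of the span, and put $\mathcal E=\frac12\sum\|\nabla u_j\|_2^2\ge\sum_{j<l}\lambda_j$. That real part equals $-\mathcal E$ for real $s$. In general it is at most
$$-\mathcal E+C\sqrt{l\mathcal E}\le-(1-l^{-1/d})\mathcal E+C'l^{1+1/d},$$
and (6) follows from (4).

Finally, a Borel subset of a space $C^\infty(X,\mathbb R^q)$ is called *prevalent* if it has full measure for every translate of some compactly supported probability measure (Hunt et al. 1992). This is the usual substitute for "Lebesgue almost every" in infinite dimension.

## 3 Approximate filters of small memory

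Write
$$
f_N(a)=\Phi_{a_1}\Phi_{a_2}\cdots\Phi_{a_N}\pi_0,\qquad a=(a_1,\dots,a_N),
$$
so that $a_1$ corresponds to the most recent observation. Both $a$ and $t$ are allowed to be complex. Put $G_j=1+\|g_{a_j}\|_\infty$.

### 3.1 Stability and contraction of volumes

**Lemma 2.** *There exist $\kappa<1$ and $\omega>0$, depending only on $p_\pm$, with the following properties.*

*(i) For real $a,t$ and probability densities $\pi,\pi'$,*
$$\|\Phi_{a_1}\cdots\Phi_{a_N}\pi-\Phi_{a_1}\cdots\Phi_{a_N}\pi'\|_1\le C\kappa^N\|\pi-\pi'\|_1 .$$
*The same holds for probability measures, with the total variation norm on the right.*

*(ii) On the set where $\|\operatorname{Im}g_{a_j}\|_\infty<2\omega$ for all $j$, the map $f_N$ is holomorphic in $(a,t)$, with $\|f_N\|_1\le2$ and $\|f_N\|_\infty\le e^{CG_1}$. Moreover, the derivative of $\Phi_{a_1}$ at $f_{N-1}(a_2,\dots,a_N)$ has the form $AP$, with $\|A\|_{L^2\to L^2}\le e^{CG_1}$.*

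**Proof.** Part (i) is classical (Atar & Zeitouni 1997, Le Gland & Oudjane 2004). The Hilbert projective distance between $P\pi$ and $P\pi'$ is at most $C\|\pi-\pi'\|_1$. This distance is preserved by positive multipliers, is strictly contracted by $P$, and dominates a multiple of the $L^1$ distance between probability densities.

For (ii), suppose that $u$ takes values in a sector of opening $\alpha\le\pi/3$, rotated so as to be symmetric about the positive axis. Then $\tan\arg Pu(x)$ is an average of $\tan\arg u$. For every $x$, the averaging density dominates $(p_-/p_+)\operatorname{Re}u/\langle\operatorname{Re}u\rangle$. Hence $Pu$ takes values in a sector of opening
$$\alpha'=2(1-p_-/p_+)\tan(\alpha/2).$$
Fix $\alpha$ so small that $\alpha'<\alpha$, and put $\omega=(\alpha-\alpha')/4$.

By induction, all the functions $e^{g_{a_j}}P\pi$ met in the recursion take values in sectors of opening $\alpha$. Such a function $u$ satisfies $|\langle u\rangle|\ge\frac12\|u\|_1$. Therefore each normalized filter $\pi$ has $1\le\|\pi\|_1\le2$ and $p_-/2\le|P\pi|\le2p_+$, and the normalizing constant of step $j$ has modulus at least $\frac14p_-e^{-G_j}$. The assertions follow, since
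$$Au=\frac{e^{g_{a_1}}u-f_N\langle e^{g_{a_1}}u\rangle}{\langle e^{g_{a_1}}Pf_{N-1}\rangle}.\qquad\blacksquare$$

A point $(a,t)$ will be called *admissible* if $\|\operatorname{Im}g_{a_j}\|_\infty\le\omega$ for all $j$. Around such a point, (ii) applies on a polydisc in $a$ whose radius does not depend on $N$. The following fact will be used several times. If a holomorphic map is bounded by $K$ on a polydisc of fixed radius, then its Taylor polynomial of total degree $D$ approximates it, together with each first partial derivative, within $CK2^{-D}$ on the polydisc of one quarter of that radius. This follows from Cauchy's inequalities on complex lines, in any number of variables.

**Lemma 3.** *At an admissible point, for any $k$ distinct scalar coordinates $\alpha_1,\dots,\alpha_k$ of $a$,*
$$
\|\partial_{\alpha_1}f_N\wedge\cdots\wedge\partial_{\alpha_k}f_N\|\le
\exp\Big(-S(k)+Ck^{1+2/d}+Ck\sum_{j\le\min(N,k+1)}G_j\Big),
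$$
*where the norm is that of $\wedge^kL^2(\mu)$.*

**Proof.** Let $f^{(j)}=\Phi_{a_j}\cdots\Phi_{a_N}\pi_0$. By Lemma 2(ii) and Cauchy's inequality, each first partial derivative of $f^{(j)}$ has $L^2$ norm at most $e^{CG_j}$.

Let $k_j$ be the number of chosen coordinates that belong to $a_j,\dots,a_N$. Let $W_j$ be the norm of the exterior product of the corresponding derivatives of $f^{(j)}$, with $W_j=1$ if $k_j=0$. The derivatives with respect to $a_{j+1},\dots,a_N$ are the images of those of $f^{(j+1)}$ under one operator $AP$. Hence
$$
W_j\le e^{CkG_j}\,\|\wedge^{k_{j+1}}P\|\,W_{j+1}.
$$
Since each $a_j$ has $r$ coordinates, $k_{j+1}\ge k-rj$. Iterate up to $j=\min(N,k)$, and use $W_{N+1}=1$ or $W_{k+1}\le e^{CkG_{k+1}}$. By (6), each $\lambda_l$ with $l<k$ appears in the resulting exponent once for every $j\ge1$ with $rj<k-l$, that is, at least $(k-l)/r-1$ times. Since $\sum_{l\le k}\lambda_l\le Ck^{1+2/d}$, the bound follows. $\blacksquare$

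The lemma explains the exponent in (1). An observation adds at most $r$ new directions to the set of filters. To produce $k$ directions takes $k/r$ steps, and at each of them the diffusion contracts the volume of all the directions already present.

### 3.2 Convergence

**Theorem 4.** *For every model of Section 2,*
$$\mathcal M_{\rm law}(\varepsilon)\le(1+o(1))H(\varepsilon)\qquad(\varepsilon\to0).$$

**Proof.** Since $H(C\varepsilon)\sim H(\varepsilon)$, it is enough to reach the accuracy $C\varepsilon$. Take $N=\lceil C_0\Lambda\rceil$ with $\kappa^N\le\varepsilon$. Call a block of at most $N$ consecutive observations *typical* if its sum of squares is at most $C_1\Lambda$. For $C_1$ large enough, any given block is typical with probability at least $1-\varepsilon$.

*Step 1: a net for the typical filters.* Fix $n\le N$. The values of $a\in\mathbb R^{rn}$ that correspond to typical blocks are covered by $e^{O(\Lambda\ln\Lambda)}$ cubes of a small fixed side. On each cube $G_1\le C\sqrt\Lambda$ and $\sum_{j\le\min(n,k+1)}G_j\le C(k+\sqrt{k\Lambda})$. By Lemma 3, the exterior products of $k$ partial derivatives of $f_n$ are bounded there by
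$$
v_k=\exp\{-S(k)+C(k^{1+2/d}+k^2+k^{3/2}\Lambda^{1/2})\}.
$$
For every $\eta>0$ one has $k^{3/2}\Lambda^{1/2}\le\eta k\Lambda+k^2/\eta$. Thus (5) gives
$$
\max_{k\ge0}\ln(v_k\varepsilon^{-k})\le(1+o(1))H(\varepsilon).\tag{7}
$$

On each cube, $f_n$ stays within $\varepsilon$ of a subspace of $L^2$ of dimension $m\le\Lambda^C$. To see this, write $P$ as the square of the semigroup at time $\delta/2$. One factor maps probability measures to a bounded set of $L^2$. By (6), the $l$-th singular value of the other is at most $Ce^{-cl^{2/d}}$. So all the densities $P\pi$ are within $\varepsilon^2$ of one space of dimension $\Lambda^C$. Also, if $a^\circ$ is the centre of the cube, then $e^{(a_1-a_1^\circ)\cdot h}$ is uniformly within $\varepsilon^2$ of a polynomial in $h$ of degree $C\Lambda$. The remaining factors of $f_n$ are the fixed function $e^{g_{a_1^\circ}}$ and a scalar, both bounded by $e^{C\sqrt\Lambda}$.

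Project $f_n$ orthogonally on this subspace, and replace it by its Taylor polynomial $\widetilde f$ of degree $D=\lceil C\Lambda\rceil$. The projection does not increase exterior products. The truncation changes the map and each of its partial derivatives by at most $\varepsilon$. By multilinearity, the $k\times k$ minors of the Jacobian of $\widetilde f$ are at most $2^k\varepsilon^k\max_jv_j\varepsilon^{-j}$.

Lemma 10 of the Appendix, with mesh $\varepsilon/\sqrt m$, now covers the image of the cube by $e^{O(\Lambda\ln\Lambda)}\max_jv_j\varepsilon^{-j}$ sets of diameter $C\varepsilon$. Choose one value of $f_n$ in each nonempty set, and take the union over all cubes and all $n\le N$. Since $\Lambda\ln\Lambda=o(H(\varepsilon))$, this gives a set $\mathcal N$ of probability densities with
$$\ln|\mathcal N|\le(1+o(1))H(\varepsilon).$$
By Lemma 2(i), $\operatorname{dist}_{L^1}(\pi_n,\mathcal N)\le C\varepsilon$ whenever the last $\min(n,N)$ observations form a typical block. In particular $E\operatorname{dist}_{L^1}(\pi_n,\mathcal N)\le C\varepsilon$ for all $n\ge1$.

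*Step 2: the recursion.* Fix an integer $n_0$ such that the factor $C\kappa^{n_0}$ of Lemma 2(i) is at most $1/4$. Round each observation to a grid of mesh $\varepsilon$ if $|z|\le\Lambda$, and to $0$ otherwise. The rounded value $\bar z_n$ satisfies $E|z_n-\bar z_n|\le C\varepsilon$.

The state of the filter is an element of $\mathcal N\cup\{\pi_0\}$, initially $\pi_0$, together with a list of fewer than $n_0$ rounded observations. The output is obtained by applying the corresponding maps $\Phi$ to that element. When the list reaches length $n_0$, the density so obtained is replaced by a nearest point of $\mathcal N$ and the list is emptied. The memory is $\ln|\mathcal N|+O(\Lambda)$.

The map $\Phi_a\pi$ is Lipschitz in real $a$ with values in $L^1$, uniformly in $\pi$. Therefore the error $E_j$ at time $jn_0$ satisfies $E_0=0$ and
$$
E_{j+1}\le2\Big(\tfrac14E_j+C\sum_{jn_0<n\le(j+1)n_0}|z_n-\bar z_n|\Big)+\operatorname{dist}_{L^1}(\pi_{(j+1)n_0},\mathcal N).\tag{8}
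$$
Its expectation is thus at most $C\varepsilon$ for all $j$. The intermediate times are handled by Lemma 2(i). $\blacksquare$

No assumption has been made on $h$ beyond continuity. Note also that (8) is a pathwise inequality. As long as all the blocks are typical, the error stays below $C\varepsilon$, whichever model has generated the data.

### 3.3 Innovation estimator based on these filters

Let the metric, the drift, $h$ and $\sigma>0$ depend continuously on a parameter $\theta$ in a compact set, the first two in the $C^\infty$ topology and $h$ in the uniform one. The innovation estimator minimizes
$$
U_M(\theta)=\sum_{n=1}^{M-1}\Big\{\ln\det\Sigma_n+(z_{n+1}-m_n)^\intercal\Sigma_n^{-1}(z_{n+1}-m_n)\Big\},
$$
where $m_n$ and $\Sigma_n$ are the conditional mean and variance of $z_{n+1}$ under $\theta$. Let $\widehat U_M$ be the same contrast with $\pi_n$ replaced by the output of the filter of Theorem 4.

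**Corollary 5.** *Take $\varepsilon=1/(M\ln^2M)$. Then the memory of the filters is $O((\ln M)^{(2d+2)/(d+2)})$, uniformly in $\theta$. Under any member of the family, with probability tending to one,*
$$\sup_\theta|\widehat U_M(\theta)-U_M(\theta)|\le C/\ln M .$$

**Proof.** The constants in the previous proof depend only on bounds for the transition kernels, for $\lambda_l/l^{2/d}$, for $h$ and for $\sigma$. These are uniform in $\theta$. With probability at least $1-M\varepsilon$ all the blocks are typical, and this event does not depend on $\theta$. On it, all the filters have error at most $C\varepsilon$. The moments $m_n,\Sigma_n$ are Lipschitz functions of $\pi_n$, and $\Sigma_n\ge\sigma^2I$. So each term of the contrast changes by at most $C(1+|z_{n+1}|^2)\varepsilon\le C\Lambda\varepsilon$. $\blacksquare$

Thus a point that minimizes $\widehat U_M$ up to $o(1)$ also minimizes the exact, unnormalized contrast up to $o_P(1)$.

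## 4 Memory required by the innovations

The bound of Theorem 4 cannot be attained by every model. For example, if the signal has two independent components and $h$ depends on only one of them, then the innovations are those of a model of smaller dimension. This section shows that such behaviour is exceptional. The manifold, its metric, $\delta$ and $r$ are fixed throughout.

Let $\tau_j=\exp(-\ln^2(j+2))$, and let $w_0,w_1,\dots$ be independent random variables with a common smooth density supported in $[-1,1]$.

### 4.1 Separation of the eigenvalues

The following condition on the potential $V$ will be needed:
$$
\lambda_{l+1}-\lambda_l\ge c\exp(-l^{1/d})\quad\text{for some }c>0\text{ and all }l\ge0.\tag{9}
$$
It is a quantitative form of the generic simplicity of eigenvalues (Uhlenbeck 1976). For level spacing estimates in a different class of random operators, see Dietlein & Elgart (2021).

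**Lemma 6.** *Condition (9) holds for a prevalent set of $V\in C^\infty(X,\mathbb R)$.*

**Proof.** In this proof, integrals and norms refer to the Riemannian volume. Let $\chi_j$ be an orthonormal basis of real eigenfunctions of $\Delta$, in the order of their eigenvalues. Fix $V_0$ and put $V=V_0+\sum\tau_jw_j\chi_j$. These potentials range over a compact subset of $C^\infty$.

Let $\phi_0,\phi_1,\dots$ be real orthonormal eigenfunctions of $-\frac12\Delta+V$, and let $\mathcal S_l(V)$ be the sum of its $l+1$ lowest eigenvalues. By Ky Fan's principle, $\mathcal S_l$ is a minimum of affine functions of $V$. Hence, for $0<u\le1$,
$$
\Delta_{j,u}=2\mathcal S_l(V)-\mathcal S_l(V+u\tau_j\chi_j)-\mathcal S_l(V-u\tau_j\chi_j)\ge0 .
$$
Put $\ell=l+2$. As a function of $w_j$, the sum $\mathcal S_l$ is Lipschitz with constant $C\ell$. Moving the second difference onto the density of $w_j$ gives
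$$E\Delta_{j,u}\le C\ell u^2.\tag{10}$$

Put $\gamma_l=\lambda_{l+1}-\lambda_l$ and $\varphi=(\phi_l+i\phi_{l+1})^2$. The two eigenvalues of the quadratic form of $\chi_j$ on the plane spanned by $\phi_l,\phi_{l+1}$ differ by $|\int\chi_j\varphi|$. Use $\phi_0,\dots,\phi_{l-1}$, together with the appropriate eigenvector of this form, as trial functions for each of the two perturbed potentials. This gives
$$\Delta_{j,u}\ge u\tau_j\Big|\int\chi_j\varphi\Big|-2\gamma_l .$$

Now $\|\varphi\|_1=2$, so $\|\varphi\|_2\ge c$, while $\|\varphi\|_{H^1}\le\ell^C$. Hence $|\int\chi_j\varphi|\ge\ell^{-C}$ for some $j\le\ell^C$. With $c_l=\exp(-C\ln^2\ell)$, it follows that
$$\sum_{j\le\ell^C}\Delta_{j,u}\ge uc_l-2\gamma_l .$$
By (10) and Markov's inequality,
$$\mathbb P(\gamma_l\le uc_l/4)\le\ell^Cu/c_l .$$
Letting $u\to0$ shows that all the gaps are almost surely positive. Taking $u=c_l\ell^{-C-2}$ and applying the Borel–Cantelli lemma shows that almost surely $\gamma_l\ge\exp(-C'\ln^2\ell)$ for all large $l$. This implies (9). $\blacksquare$

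### 4.2 A Jacobian determinant

From now on $k$ is a large multiple of $r$, $N=k^4$, and $f_N$ is started from $\mu$. The function
$$
F(\zeta,a,t)=\big\langle (\Phi_\zeta f_N(a))\;Qh^1\big\rangle,\qquad\zeta\in\mathbb C^r,
$$
is the first component of the prediction made after the data $a$ and one further observation $\sigma^2\zeta$. Given a set $I_k$ of $k$ integers in $[0,21k]$, put
$$
Y_k(a,t)=\big(\partial_{\zeta^1}^mF(0,a,t)\big)_{m\in I_k},\qquad
J_k(a,t)=\det\frac{\partial Y_k}{\partial(a_1,\dots,a_{k/r})}.
$$

Let $D_k(h,s)$ be the value of $J_k(0,0)$ for the generator $L_0+s\,v\cdot\nabla$. At $a=0$, $t=0$ all the filters $f_j$ equal $1$, and differentiation of the quotient that defines $F$ gives
$$
D_k(h,s)=\det\big[R^{(m)}_{u_{j,i}}(0)\big]_{m\in I_k;\ 1\le j\le k/r,\ 1\le i\le r},\qquad u_{j,i}=P_s^j(h^i-\langle h^i\rangle).\tag{11}
$$
Here, for scalar $\zeta$ and with $q=P_{-s}h^1$,
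$$
R_u(\zeta)=\langle e^{\zeta h^1}\rangle^{-2}\iint(q(x)-q(y))\,e^{\zeta(h^1(x)+h^1(y))}\,u(x)\,\mu(dx)\mu(dy).
$$
The entries of row $m$ are homogeneous polynomials in $h$ of degree $m+2$. So $D_k$ is a homogeneous polynomial in $h$ of degree at most $Ck^2$. It is also entire in $s$.

**Lemma 7.** *Assume (9). For all large multiples $k$ of $r$, there exist a set $I_k$ and a function $h_k\in C^\infty(X,\mathbb R^r)$ such that $\|h_k\|_{C^m}\le C_mk^{C_m}$ for all $m$, and*
$$|D_k(h_k,0)|\ge\exp(-S(k)-Ck^{2+1/d}).$$

**Proof.** Here $s=0$, so $P=Q$ and $P\psi_l=\rho_l\psi_l$ with $\rho_l=e^{-\delta\lambda_l}$. The function $h_k$ will have a low-frequency part, through which the data act on $\psi_1,\dots,\psi_k$, and a high-frequency part, through which the next observation reveals these modes.

*Step 1: interpolation points.* Let $\mathcal V$ be the span of $\psi_1,\dots,\psi_k$, and choose $x_1,\dots,x_k$ maximizing $|\det[\psi_l(x_j)]|$. The mean square of this determinant under $\mu^{\otimes k}$ is $k!$, so its maximum is at least $1$. By maximality, the functions $U_j\in\mathcal V$ with $U_j(x_i)=\delta_{ij}$ satisfy $|U_j|\le1$. By (4) they are $k^C$-Lipschitz. Hence the points are $k^{-C}$-separated.

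*Step 2: the low-frequency part.* Put
$$
\beta^1=\sum_{l=1}^k\alpha_l\psi_l,\qquad \beta^i=\sum_{1\le l\le k,\ l\equiv i\ (\mathrm{mod}\ r)}\psi_l\quad(2\le i\le r),\qquad q_0=Q\beta^1 .
$$
The numbers $\alpha_l\in[1,2]$ can be chosen so that
$$|q_0(x_j)|\ge c/k\quad\text{for all }j.\tag{12}$$
Indeed, the $\psi_l$ with $l\ge1$ have no common zero, since at such a point every smooth function would equal its mean. By compactness, $\max_{1\le l\le l_0}|\rho_l\psi_l(x)|\ge c$ on $X$ for some fixed $l_0$. For independent uniform $\alpha_l$, a union bound then gives (12) with positive probability.

The matrix of the coefficients of the functions $P^j\beta^i$, for $j\le k/r$ and $i\le r$, in the basis $\psi_1,\dots,\psi_k$ is block triangular. Up to row factors, its diagonal blocks are Vandermonde matrices, one for each residue class modulo $r$. By (9), $\rho_l-\rho_{l'}\ge c\rho_l\exp(-k^{1/d})$ for $l<l'\le k$. So the modulus of its determinant is at least
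$$
\prod_{l=1}^k\rho_l\prod_{\substack{1\le l<l'\le k\\ l\equiv l'\ (\mathrm{mod}\ r)}}(\rho_l-\rho_{l'})\ge\exp(-S(k)-Ck^{2+1/d}).\tag{13}
$$

*Step 3: the high-frequency part.* Of the $20k$ Chebyshev nodes of $[-3,3]$, at least $k$ lie in $[1/2,1]$. Call $k$ of them $c_1,\dots,c_k$. Multiplying the Lagrange polynomial of the node $c_i$ by $(y/c_i)^3$ gives a polynomial $p_i(y)$ of degree at most $21k$ such that
$$
p_i(c_j)=\delta_{ij},\qquad |p_i(y)|\le k^C|y|^3,\qquad|p_i'(y)|\le k^C\quad\text{on }[-3,3].
$$

Let $\varrho=k^{-C_2}$, with $C_2$ a large constant fixed below, and let $\eta=\varrho^{d/2}$. Let $B_j$ be the ball of radius $\varrho$ about $x_j$, and put $\mu_j=\mu(B_j)\asymp\varrho^d$. Take a smooth function $B:X\to[0,1]$ that vanishes outside these balls, equals $c_j$ within distance $\varrho-\varrho^2$ of $x_j$, and satisfies $\|B\|_{C^m}\le C_m\varrho^{-2m}$. Let $\Pi$ be the orthogonal projection on $\psi_0,\dots,\psi_{k^{3d}}$. Define
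$$
h_k^1=\eta\beta^1+B-\Pi B,\qquad h_k^i=\eta\beta^i\quad(i\ge2).
$$
The bounds on $\|h_k\|_{C^m}$ follow from (4). Also by (4),
$$
\|h_k^1-B\|_\infty\le k^C\eta,\qquad\|P(B-\Pi B)\|_2\le e^{-k^5}.\tag{14}
$$
Until $C_2$ is fixed, the exponents in $k^C$ do not depend on it.

*Step 4: evaluation.* For a polynomial $p$, put
$$
\mathcal O(p,u)=\iint(q_0(x)-q_0(y))\,p(h_k^1(x)+h_k^1(y))\,u(x)\,\mu(dx)\mu(dy).
$$
Take $p=p_i$ and $u=U_j$, and recall that $\langle q_0\rangle=\langle U_j\rangle=0$. Up to errors $O(k^C\varrho^{d+1/2})$, the four parts of the integral are as follows.

- If neither point lies in a ball, then $|p_i|\le k^C\eta^3$ and the contribution is $0$.
- The set where both points lie in balls has measure at most $Ck^2\varrho^{2d}$ and contributes $0$.
- If only $x$ lies in a ball $B_{j'}$, then $p_i=\delta_{ij'}+O(k^C\eta)$ outside a shell of measure $O(\varrho^{d+1})$. The total contribution is $\mu_iq_0(x_i)U_j(x_i)$.
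- In the same way, the set where only $y$ lies in a ball contributes $\mu_i\langle q_0U_j\rangle=\mu_i\mathcal O(1,U_j)$.

Hence
$$
\mathcal O(p_i-\mu_i,U_j)=\mu_i\big\{q_0(x_i)\delta_{ij}+O(k^C\varrho^{1/2})\big\}.
$$
By (12), $C_2$ can be fixed so that this matrix is diagonally dominant and its determinant has modulus at least $k^{-Ck}$.

Every $u\in\mathcal V$ equals $\sum_ju(x_j)U_j$. By Step 1 and (13), the $k\times k$ matrix with entries $\eta\,\mathcal O(p_i-\mu_i,\eta P^j\beta^{i'})$ therefore has a determinant of modulus at least $\exp(-S(k)-Ck^{2+1/d})$.

Now replace $\eta q_0$ by $q=Qh_k^1$, and $\eta P^j\beta^{i'}$ by the function $u_{j,i'}$ of (11). By (14), the determinant changes by at most $k^{Ck}e^{-k^5}$. This is negligible because $S(k)=O(k^4)$.

After this replacement, the entry for the monomial $y^m$ would be the $m$-th derivative at $0$ of $\langle e^{\zeta h_k^1}\rangle^2R_u(\zeta)$. The coefficients of the $p_i$ are at most $e^{Ck}$. By Leibniz's rule, each row of the matrix is thus a combination of the rows $R_u^{(m)}(0)$, $0\le m\le21k$, with coefficients at most $e^{Ck}$. The Cauchy–Binet formula provides $k$ of these rows whose determinant is at least $e^{-Ck^2}$ times the previous one in modulus. Their indices form $I_k$. $\blacksquare$

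The sets $I_k$ are fixed from now on.

**Lemma 8.** *Assume (9). There is a prevalent set $\mathcal H\subset C^\infty(X,\mathbb R^r)$ with the following property. Let $h\in\mathcal H$, and let $v$ be a smooth field with $\operatorname{div}(\phi^2v)=0$. For $s=0$ and for almost every $s\in\mathbb R$, the stationary model with generator $L_0+s\,v\cdot\nabla$ satisfies, for almost every $\sigma>0$,*
$$
\mathbb P\Big(|J_k(a,1/\sigma)|\ge\exp(-S(k)-k^{2+3/(2d)})\Big)\to1\qquad(k\to\infty),\tag{15}
$$
*where $a=(z_N,\dots,z_1)/\sigma^2$.*

**Proof.** *The observation function.* Fix $h_0$ and put $h=h_0+\sum_k\tau_kw_kh_k$, the sum running over the $k$ of Lemma 7. The random series ranges over a compact subset of $C^\infty$.

By homogeneity, $D_k(h,0)$ is a polynomial in $w_k$ of some degree $d_k\le Ck^2$, with leading coefficient $\tau_k^{d_k}D_k(h_k,0)$ whatever the other terms are. By Cartan's lemma, a monic polynomial of degree $d_k$ has modulus at least $k^{-2d_k}$ outside a real set of length $4e/k^2$ (Levin 1980, Chapter I, Theorem 10). So, by the Borel–Cantelli lemma, almost surely
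$$
|D_k(h,0)|\ge\exp(-S(k)-Ck^{2+1/d})\quad\text{for some }C\text{ and all large }k.\tag{16}
$$
Let $\mathcal H$ be the set of functions that satisfy (16). It is prevalent.

*The irreversible part of the drift.* Let $s$ range over a bounded complex set. By Cauchy's inequality, the functionals $u\mapsto R_u^{(m)}(0)$ with $m\le21k$ have norm at most $e^{Ck\ln k}$ on $L^2$. The exterior product of the $u_{j,i}$ has norm at most $C^k\prod_{0\le j<k/r}\|\wedge^{k-rj}P_s\|$. By (6),
$$|D_k(h,s)|\le\exp(-S(k)+Ck^{2+1/d}).$$
Combine this with (16), and apply Lemma 11 of the Appendix with width $1$ and $\eta=k^{-2}$. By the Borel–Cantelli lemma, for almost every real $s$,
$$
|D_k(h,s)|\ge\exp(-S(k)-Ck^{2+1/d}\ln k)\quad\text{for all large }k.\tag{17}
$$
This also holds for $s=0$. Fix such an $s$.

*The noise level.* The law of the signal and of the $e_n$ does not depend on $t=1/\sigma$, and
$$a_j(t)=t^2h(x((N+1-j)\delta))+t\,e_{N+1-j}.$$
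With probability at least $1-k^{-2}$, all these $e_n$ have modulus at most $C\sqrt{\ln k}$. Fix such a realization and a number $T_0\ge1$.

For complex $t$ within distance $\omega_k=c/\sqrt{\ln k}$ of $[-T_0,T_0]$, the point $(a(t),t)$ is admissible and $G_j\le C\sqrt{\ln k}$. The same is true of the additional step $\Phi_\zeta$ for $|\zeta|\le c$. The differential of each component of $Y_k$ is obtained by applying to the differential of $f_N$ a functional of norm at most $e^{Ck\ln k}$, by Lemma 2(ii) and Cauchy's inequality in $\zeta$. So Lemma 3 gives
$$|J_k(a(t),t)|\le\exp(-S(k)+Ck^{2+1/d}).$$

At $t=0$ this holomorphic function equals $D_k(h,s)$, which obeys (17). Apply Lemma 11 with width $\omega_k$ and $\eta=k^{-2}$. Since $e^{C/\omega_k}=k^{o(1)}$, for large $k$ the inequality in (15) holds for all $t\in[0,T_0]$ outside a set of length $k^{-2}$.

By Fubini's theorem, the probability that it fails has integral at most $(T_0+1)k^{-2}$ over $t\in[0,T_0]$. These probabilities are therefore summable in $k$ for almost every $t$, which proves (15). $\blacksquare$

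### 4.3 The Weyl law

**Theorem 9.** *Let $V$ satisfy (9), as a prevalent set of potentials does. Let $h$ belong to the prevalent set $\mathcal H$ of Lemma 8, and let $v$ be any smooth field with $\operatorname{div}(\phi^2v)=0$. For $s=0$ and for almost every $s\in\mathbb R$, the model with generator $L_0+s\,v\cdot\nabla$ has the following properties for almost every $\sigma>0$ and every initial law.*

*(i) Let $n\ge\Lambda^4$. Let $\xi$ be any measurable function of $z_1,\dots,z_n$ with values in a finite set $\Xi$, and suppose that*
$$E|\Psi(\xi,z_{n+1})-m_{n+1}|\le\varepsilon$$
*for some measurable $\Psi$. Then $\ln|\Xi|\ge(1-o(1))H(\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$, $\xi$ and $\Psi$.*

*(ii) With $c_*$ as in (1),*
$$
\mathcal M_{\rm inn}(\varepsilon)\sim\mathcal M_{\rm law}(\varepsilon)\sim c_*\Big(\ln\frac1\varepsilon\Big)^{\frac{2d+2}{d+2}}\qquad(\varepsilon\to0).
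$$

**Proof.** Fix $s$ and $\sigma$ for which (15) holds, and omit $t$ from the notation. Let $k\asymp\Lambda^{d/(d+2)}$ be a multiple of $r$ with $k\Lambda-S(k)\sim H(\varepsilon)$. For small $\varepsilon$, the number $N=k^4$ satisfies $N<n$ and $\kappa^N\le\varepsilon$. Put $a=(z_n,\dots,z_{n-N+1})/\sigma^2$.

*Step 1: the state locates $Y_k(a)$.* By Lemma 2(i), the first component of $m_{n+1}$ is within $C\varepsilon$ of $F(z_{n+1}/\sigma^2,a)$. Let $\Omega\subset\mathbb R^r$ be a small fixed cube centred at $0$. Given $z_1,\dots,z_n$, the density of $z_{n+1}/\sigma^2$ is at least $c$ on $\Omega$, because $h$ is bounded. By Markov's inequality, with probability at least $1/2$,
$$
\int_\Omega|F(\zeta,a)-\Psi^1(\xi,\sigma^2\zeta)|\,d\zeta\le C\varepsilon .\tag{18}
$$

Suppose that $a$ and $a'$ satisfy (18) with the same value of $\xi$. By Lemma 2(ii), $F(\cdot,a)-F(\cdot,a')$ is holomorphic and bounded by $4\|h\|_\infty$ on a fixed polydisc. Its Taylor polynomial $p$ of degree $D=\lceil C\Lambda\rceil\ge21k$ therefore has $\|p\|_{L^1(\Omega)}\le C\varepsilon$. The polynomial inequalities of Markov and Nikolskii give
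$$|\partial^m_{\zeta^1}p(0)|\le(CD^2)^{m+r}\|p\|_{L^1(\Omega)}.$$
Hence $Y_k(a)$ and $Y_k(a')$ differ by at most $\varepsilon\Lambda^{Ck}$ in each coordinate. Consequently, with probability at least $1/2$, $Y_k(a)$ lies in one of $|\Xi|$ deterministic cubes of side $\varepsilon'=2\varepsilon\Lambda^{Ck}$.

*Step 2: each cube has small probability.* Put $J_*=\exp(-S(k)-k^{2+3/(2d)})$. Let $\mathcal G$ be the event that $|J_k(a)|\ge J_*$ and $|a_j|\le k$ for $j\le k/r$. The law of $a$ has density at most $p_+$ with respect to its stationary version. So $\mathbb P(\mathcal G)\to1$ by (15), uniformly in $n$.

Condition on the $a_j$ with $j>k/r$. The remaining $k$ scalar variables have conditional density at most $C^k$. Their range on $\mathcal G$ is covered by $(Ck)^k$ boxes of a small fixed side. On a fixed polydisc around each box, $Y_k$ is holomorphic and bounded by $e^{Ck\ln k}$.

Let $\widetilde Y$ be its Taylor polynomial of degree $k^5$. On the box, it approximates $Y_k$ and its first derivatives within $e^{-ck^5}$. Since $\Lambda=O(k^3)$ and $S(k)=O(k^4)$, the following holds at each point of $\mathcal G$ where $Y_k$ lies in a given cube of side $\varepsilon'$: the value of $\widetilde Y$ lies in the concentric cube of side $2\varepsilon'$, and its Jacobian determinant has modulus at least $J_*/2$.

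By Bézout's theorem, each value of $\widetilde Y$ has at most $k^{5k}$ nondegenerate preimages. By the area formula, these points occupy a volume of at most $2k^{5k}(2\varepsilon')^k/J_*$ in the box. Summing over the boxes, every cube $\mathcal C$ of side $\varepsilon'$ satisfies
$$
\mathbb P(Y_k(a)\in\mathcal C,\ \mathcal G)\le\exp\{-k\Lambda+S(k)+k^{2+3/(2d)}+Ck^2\ln k\}=e^{-(1-o(1))H(\varepsilon)},
$$
because $H(\varepsilon)\asymp k^{2+2/d}$.

The two steps give $\frac12-o(1)\le|\Xi|\,e^{-(1-o(1))H(\varepsilon)}$, which is (i). For a finite-state filter, apply (i) with $\xi=\xi_n$ and $\Psi(\xi,z)=\widehat m(T(\xi,z))$. This gives $\mathcal M_{\rm inn}(\varepsilon)\ge(1-o(1))H(\varepsilon)$. Theorem 4 and the inequality $\mathcal M_{\rm inn}(C\varepsilon)\le\mathcal M_{\rm law}(\varepsilon)$ complete the proof of (ii). $\blacksquare$

Part (i) does not require the summary of the past to be recursive, and it uses the accuracy at a single, arbitrarily late time. The lower bound is therefore not a transient effect.

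It also applies to filters with real state variables, such as moment filters. Suppose that such a filter delivers the innovations of a model of Theorem 9 with accuracy $\varepsilon$. Suppose that its $q$ state variables are bounded by $\varepsilon^{-A}$, and that the next prediction is $\varepsilon^{-A}$-Lipschitz in them for the maximum norm, with $A\ge0$ fixed. Rounding the state to the mesh $\varepsilon^{1+A}$ and applying (i) gives
$$
q\ge\frac{c_*-o(1)}{1+2A}\Big(\ln\frac1\varepsilon\Big)^{\frac d{d+2}} .
$$
Under these conditions, refining the time discretization with a fixed number of moments cannot make the error of the innovations tend to zero.

## 5 Conclusions

For elliptic diffusions on closed manifolds observed at a fixed period in Gaussian noise, recursive filters with time-uniform accuracy $\varepsilon$ and memory at most $(c_*+o(1))(\ln1/\varepsilon)^{(2d+2)/(d+2)}$ were constructed. They reproduce the exact innovation contrast up to a vanishing error. For almost every model, in the sense of Theorem 9, this memory was shown to be necessary even for the innovations alone. Its leading term does not depend on the drift, on the observation function or on the noise level, and it decreases like $\delta^{-d/(d+2)}$ as the observations become more distant.

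Three limitations should be noted. The memory counts the information carried between observations, and no bound is claimed for the work needed to build or update the filter. The lower bound holds almost everywhere and does not certify an individual model. Noncompact state spaces and degenerate diffusions, which include the test equations of Jimenez (2012a), are not covered.

## 6 Appendix

The first lemma is a version of the entropy estimate of Yomdin (1983) in which the constants grow only polynomially with the dimension of the target.

**Lemma 10.** *Let $K\subset\mathbb R^p$ be a closed cube of side at most $1$, and let $f:K\to\mathbb R^m$ be a polynomial map of degree at most $D\ge1$. Suppose that the $k\times k$ minors of its Jacobian are bounded on $K$ by $v_k$, with $v_0=1$. Then, for every $\eta>0$, the set $f(K)$ is covered by at most*
$$\big(12(m+1)D\big)^p\max_{0\le k\le\min(p,m)}v_k\eta^{-k}$$
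*cubes of side $\eta$.*

**Proof.** Let $u$ be uniform in $[0,\eta]^m$, and let $w$ be an independent standard Gaussian vector in $\mathbb R^p$. Consider the closed cubes of the grid $u+\eta\mathbb Z^m$. For each of them that meets $f(K)$, choose a point $y$ minimizing $w\cdot y$ on its preimage in $K$.

This point lies in the relative interior of a face $K'$ of $K$, of some dimension $p'$. Let $I$ be the set of indices $i$ with $f_i(y)\in u_i+\eta\mathbb Z$, and put $k=|I|$. The point is chosen for at most $2^k$ cubes.

By Sard's theorem, almost surely all the points of $u_I+\eta\mathbb Z^I$ are regular values of $f_I|_{K'}$, for all $I$ and $K'$. So $k\le p'$, and Lagrange's rule gives $\lambda\in\mathbb R^k$ such that
$$
W(y,\lambda):=Df_I(y)^\intercal\lambda=w',\qquad f_I(y)\in u_I+\eta\mathbb Z^I .\tag{19}
$$
Here derivatives are taken along $K'$, and $w'$ is the component of $w$ along $K'$.

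Let $\gamma$ be the density of $w'$. By the area formula, the expected number of solutions of (19) is
$$
\eta^{-k}\int_{K'\times\mathbb R^k}\gamma(W)\,\Big|\det\frac{\partial(W,f_I)}{\partial(y,\lambda)}\Big|\,dy\,d\lambda .
$$
Since $f_I$ does not depend on $\lambda$, Laplace's expansion bounds the determinant by
$$v_k\sum_{|J|=k}\Big|\det\frac{\partial W}{\partial(y_{J^c},\lambda)}\Big| .$$
For fixed $y_J$, the map $W$ is a polynomial of degree at most $D$ in $p'$ variables. By the area formula and Bézout's theorem, the integral over $(y_{J^c},\lambda)$ of $\gamma(W)$ times the modulus of its Jacobian determinant is at most $D^{p'}$.

The expected number of solutions is therefore at most $(2D)^pv_k\eta^{-k}$. There are $3^p$ faces and at most $(m+1)^p$ sets $I$, and $2^k\le2^p$. So the stated bound holds for some value of $(u,w)$. $\blacksquare$

**Lemma 11.** *Let $T_0\ge1$, $0<\omega\le1$ and $B>0$. Let $f$ be holomorphic, with $|f|\le1$, within distance $\omega$ of $[-T_0,T_0]$, and suppose that $|f(0)|\ge e^{-B}$. Then, for $0<\eta\le1/2$,*
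$$|f(t)|\ge\exp\{-e^{C/\omega}B\ln(1/\eta)\}$$
*for all $t\in[-T_0,T_0]$ outside a set of length $\eta$. The constant $C$ depends only on $T_0$.*

**Proof.** The minimum modulus theorem (Levin 1980, Chapter I, Theorem 11) reads as follows. Let $g$ be holomorphic in $|z|\le2eR$, with $g(0)=1$ and $|g|\le K$, and let $0<\eta'<1$. Then
$$\ln|g|\ge-\Big(2+\ln\frac{3e}{2\eta'}\Big)\ln K$$
in $|z|\le R$, outside discs whose radii sum to at most $4\eta'R$.

Take $R=\omega/6$, and suppose that $|f(t_0)|\ge e^{-B_0}$ at some $t_0\in[-T_0,T_0]$. Applied to $f(t_0+\cdot)/f(t_0)$, the theorem gives
$$\ln|f|\ge-\Big(3+\ln\frac{3e}{2\eta'}\Big)B_0$$
on $[t_0-R,t_0+R]$, outside a set of length $8\eta'R$.

With $\eta'=1/20$, this provides on either side of $t_0$ a new point, at distance between $R/2$ and $R$, where $|f|\ge e^{-8B_0}$. Starting from $0$, one obtains at most $4T_0/R+1$ points of $[-T_0,T_0]$ whose $R$-neighbourhoods cover this interval, and at which $|f|\ge\exp(-e^{C/\omega}B)$. A second application at each of them, with $\eta'=\eta/(40T_0)$, gives the result. $\blacksquare$

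## 7 References

**Atar R. and Zeitouni O.** (1997) Exponential stability for nonlinear filtering. Ann. Inst. H. Poincaré Probab. Statist., 33, 697-725.

**Chaleyat-Maurel M. and Michel D.** (1984) Des résultats de non existence de filtre de dimension finie. Stochastics, 13, 83-102.

**Dietlein A. and Elgart A.** (2021) Level spacing and Poisson statistics for continuum random Schrödinger operators. J. Eur. Math. Soc., 23, 1257-1293.

**Emerson J.** (2026) Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663.

**Feng P. and Meng C.** (2026) Recursive memory for prediction and generation. arXiv:2611.13760.

**Hazewinkel M., Marcus S.I. and Sussmann H.J.** (1983) Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. Systems Control Lett., 3, 331-340.

**Hsu D., Lee W.S. and Rong N.** (2007) What makes some POMDP problems easy to approximate? Advances in Neural Information Processing Systems, 20.

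**Hunt B.R., Sauer T. and Yorke J.A.** (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc., 27, 217-238.

**Jimenez J.C.** (2012a) Approximate continuous-discrete filters for the estimation of diffusion processes from partial and noisy observations. arXiv:1212.3721.

**Jimenez J.C.** (2012b) Approximate linear minimum variance filters for continuous-discrete state space models: convergence and practical algorithms. arXiv:1207.6023.

**Kang J., Salmon A. and Yau S.S.-T.** (2024) Nonexistence of finite-dimensional estimation algebras on closed smooth manifolds. arXiv:2410.08689.

**Kara A.D. and Yüksel S.** (2022) Near optimality of finite memory feedback policies in partially observed Markov decision processes. J. Mach. Learn. Res., 23.

**Le Gland F. and Oudjane N.** (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Ann. Appl. Probab., 14, 144-187.

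**Levin B.Ya.** (1980) Distribution of Zeros of Entire Functions. American Mathematical Society, Revised Edition.

**Lototsky S., Mikulevicius R. and Rozovskii B.L.** (1997) Nonlinear filtering revisited: a spectral approach. SIAM J. Control Optim., 35, 435-461.

**Marzen S.E. and Crutchfield J.P.** (2017) Nearly maximally predictive features and their dimensions. Phys. Rev. E, 95, 051301.

**Ozaki T.** (1994) The local linearization filter with application to nonlinear system identification. In Bozdogan H. (ed.) Proceedings of the First US/Japan Conference on the Frontiers of Statistical Modeling, 217-240. Kluwer.

**Pham H., Runggaldier W. and Sellami A.** (2005) Approximation by quantization of the filter process and applications to optimal stopping problems under partial observation. Monte Carlo Methods Appl., 11, 57-81.

**Temam R.** (1997) Infinite-Dimensional Dynamical Systems in Mechanics and Physics. Springer, Second Edition.

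**Uhlenbeck K.** (1976) Generic properties of eigenfunctions. Amer. J. Math., 98, 1059-1078.

**Yomdin Y.** (1983) The geometry of critical and near-critical values of differentiable mappings. Math. Ann., 264, 495-515.
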